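# Exact Admission Control for Buffered Live Video Streams Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the difficulty of deciding whether an access point can meet the throughput requirements of live video streams over unreliable links. Hou and Singh characterized the capacity region by a Markov decision process of exponential size, and gave an explicit answer for homogeneous clients. We show that no efficient exact characterization exists in general.

Membership in the capacity region is EXP-complete, and so cannot be decided in polynomial time. This holds even when packets arrive only at the starts of intervals, each stream generates at most one packet per interval, arrivals are independent with probabilities that depend only on the parity of the interval, and every delay bound is three intervals. Unless EXP = PSPACE, scheduling circuits of polynomial size cannot achieve the capacity either, even if they are tailored to the system.

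Our instances use exponentially small probabilities and margins. For these systems, an inverse-polynomial margin puts the problem in PSPACE.

## 1. Introduction

An access point (AP) that carries live video must deliver each packet before its playback time, over links that lose transmissions at random. Before it accepts a set of clients, it would like to know whether all their throughput requirements can be met.

When the streams are synchronized and each packet expires in the interval of its arrival, this question has a clean answer. There is one idle-time inequality for each set of clients, and serving the client with the largest debt is optimal [2, 3]. Hou and Singh [1] added playback buffers, which let packets survive into later intervals. They characterized the resulting capacity region by a controlled Markov chain with exponentially many states. For identical clients with a delay bound of $K$ intervals, they again obtained an idle-time formula. It is natural to hope for an efficient description that covers both buffering and heterogeneous clients.

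In this paper, we show that there is none. We keep synchronized arrivals and a common delay bound, take $K=3$, and let the arrival probabilities alternate between even and odd intervals. Deciding whether a throughput vector is achievable is then EXP-complete. The resulting lower bound on running time is unconditional. We also show that, unless EXP = PSPACE, some strictly feasible vectors cannot be supported by any scheduler of polynomial size, however its parameters are tuned.

The proof uses the buffer as the memory of a computation. A packet that is held back may fill a slot that would otherwise be idle, but it may also be lost to later congestion. We balance these effects so that the cost of holding a set of packets is, up to a small error and a correction for random arrivals, the squared error of a subset-sum equation. To meet its requirements, the AP must solve this equation in almost every interval. Consecutive solutions share packets, and together they spell out an exponentially long game.

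These are worst-case results about the exact capacity region. Two link reliabilities, the arrival probabilities of one stream, and the feasibility margin are exponentially small in our instances. We do not rule out good approximations.

The paper proceeds as follows. Section 2 reviews earlier work, and Section 3 gives the model. Section 4 derives upper bounds on the complexity. Section 5 builds the hard systems, and Section 6 proves the lower bound. Section 7 treats scheduling policies, and Section 8 concludes.

## 2. Related Work

Hou, Borkar, and Kumar [2] introduced the idle-time characterization, and Hou and Kumar [3] extended it to variable-bit-rate traffic. In these studies no packet outlives its interval. Hou and Singh [1] removed this restriction and proposed the Earliest Positive-Debt Deadline First (EPDF) policy.

The work closest to ours is that of Deng, Wang, Chen, and Zhao [4]. They described the capacity region for periodic traffic with random arrivals by a linear program of exponential size, and reported that EPDF can be suboptimal. Tsanikidis and Ghaderi [5, 6] designed randomized policies that achieve a constant fraction of the region. These studies do not give an exponential lower bound on running time.

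Baruah, Rosier, and Howell [7] proved that feasibility of periodic tasks with offsets is strongly coNP-hard. That result relies on an exponentially long common period, whereas our period is two intervals. Papadimitriou [8] and Moseley et al. [9] proved PSPACE-hardness and #P-hardness, respectively, for other stochastic scheduling problems. Fotakis et al. [10] proved that pinwheel scheduling is PSPACE-complete. Papadimitriou and Tsitsiklis [11] proved EXP-completeness for the control of queueing networks. Their jobs move among many servers, whereas our system has one server and no routing.

We borrow three ideas. The game in Section 5.1 is the interactive proof of Goldwasser, Kalai, and Rothblum [12], scaled up to exponential time; it rests on the sum-check protocol [13]. Packing equations into the digits of one integer goes back to Karp [14]. The guess-and-evaluate argument in Section 7 is of the kind used by Liberatore [15] for succinct decision processes.

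## 3. System Model

We use a special case of the model of [1]. There are $N$ clients and one AP. In each slot the AP transmits at most one packet. A transmission to client $n$ succeeds with probability $p_n>0$, independently of everything else, and the AP learns the outcome at once. Slots are grouped into intervals of $T$ slots, numbered $s=1,2,\dots$.

**Definition 1.** In an *alternating system*, client $n$ generates one packet at the start of interval $s$ with probability $\pi_n^{\beta}$, where $\beta=s \bmod 2$, and otherwise generates none. All arrivals are independent. A packet that arrives in interval $s$ is dropped if it has not been delivered by the end of interval $s+2$.

Each stream is thus an irreducible Markov chain with at most four states, and every delay bound is $3T$. Policies may be randomized, may use the whole history, and know all parameters.

A policy *supports* $q=[q_n]$ if, for every $n$, the expected number of deliveries to $n$ in the first $t$ slots is at least $q_nt-o(t)$. The *capacity region* $\Lambda$ is the set of supportable $q\ge0$.

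The requirement in [1] is stated for sample paths, but both versions have the same strictly feasible vectors. In one direction this is Fatou's lemma. In the other, we run a policy for a large even number of intervals, discard the remaining packets, restart it, and apply the strong law of large numbers.

*Admission control* is the problem of deciding whether $q\in\Lambda$. The probabilities and $q\in[0,1]^N$ are rationals written in binary, and $T$ is written in unary. In the version *with margin* $\alpha>0$, we are promised that either $q+\alpha\mathbf 1\in\Lambda$ or $q\notin\Lambda$.

The *work* of a packet is the number of transmissions needed to deliver it. Works are independent geometric random variables, which we may draw in advance and hide from the AP. Given the history, the residual works of pending packets are again independent and geometric. The expected number of deliveries to $n$ is $p_n$ times the expected number of transmissions to $n$. Hence throughput $q_n$ corresponds to a *workload* of $w_n=Tq_n/p_n$ transmissions per interval.

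## 4. Computing the Capacity Region

We first record two upper bounds. The first is the approach of [1, 4].

**Lemma 1.** *For an alternating system, $\Lambda$ is a polytope, and admission control is in EXP. With margin $\alpha$, it can be solved in space polynomial in the input length and $1/\alpha$.*

*Proof.* Take as state the position within a pair of intervals together with the set of pending packets. There are at most $2T\cdot8^N$ states. Consider the probability distributions on state–action pairs that satisfy the balance equations. Every limit point of the expected empirical frequencies of a policy is such a distribution.

Conversely, given such a distribution, the AP can draw from it a fictitious backlog for time zero and follow the associated stationary policy. It simulates transmissions of fictitious packets, all of which expire within two intervals. Hence $\Lambda$ is the set of $q\geq0$ dominated by the delivery rates of such a distribution. This is a linear program of exponential size.

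For the second claim, let $\lambda$ be a probability vector and let $h(\lambda)=\max_{q'\in\Lambda}\lambda\cdot q'$. For even $S$, let $V_S(\lambda)$ be the largest expected $\lambda$-weighted number of deliveries in $S$ intervals, starting with no backlog. Then
$$\frac{V_S(\lambda)}{ST}\le h(\lambda)\le \frac{V_S(\lambda)}{ST}+\frac2S.$$
The left inequality follows by restarting. The right one holds because, in any $S$ consecutive intervals, at most $2T$ deliveries involve older packets.

Take the least even $S\ge8/\alpha$, and compute $V_S$ by depth-first recursion. Accept if $V_S(\lambda)/(ST)\ge\lambda\cdot q+\alpha/2$ at every point of a grid of $\ell_1$-mesh $\alpha/8$. This accepts when $q+\alpha\mathbf 1\in\Lambda$. If $q\notin\Lambda$, then $h(\lambda)<\lambda\cdot q$ for some $\lambda$. Both sides are 1-Lipschitz in $\lambda$, so the test fails at a nearest grid point. ∎

## 5. The Construction: Storing a Game in the Buffer

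Fix a language in EXP and an input. We speak of the *yes case* if the input is in the language, and of the *no case* otherwise.

### 5.1 A Game Against Chance

**Definition 2.** A *circuit game* is given by a circuit $\mathsf C$ of NAND gates. Its inputs are a $k$-bit state, a coin bit, and a move bit. Its outputs are a new state and a bit $\mathit{ok}$. In each round a fair coin is shown to the player, the player chooses the move, and $\mathsf C$ updates the state.

We need a game in which a losing player loses within exponentially many rounds with substantial probability. Replacing the opponent in an alternating computation by coin tosses would guarantee only a doubly exponentially small probability. We therefore use the protocol of [12], and recall the argument.

**Lemma 2.** *One can compute in polynomial time a circuit game and an integer $R$, written in binary, with the following properties.*

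- *In the yes case, some strategy started from the zero state keeps $\mathit{ok}=1$ forever, whatever the coins.*
- *In the no case, from any state and under any strategy, $\mathit{ok}=0$ occurs within $R$ rounds with probability at least $1/2$.*

*Proof.* The computation tableau gives a layered NAND circuit with layers $0,\dots,d$ of $2^b$ gates each, where $b$ is polynomial and $d\le2^b$. Its wiring and the values of layer 0 are computable in polynomial time. A designated gate of layer $d$ equals 1 exactly in the yes case.

Work over a field $\mathbb F$ of characteristic two with $10bd\le|\mathbb F|\le 20bd$. Let $V_i$ be the multilinear extension of the values of layer $i$. Let $W_i(x,u,v)$ be the multilinear extension of the predicate that $(u,v)$ is the ordered pair of predecessors of gate $x$ in that layer. For all $x\in\mathbb F^b$,
$$V_i(x)=\sum_{u,v\in\{0,1\}^b}W_i(x,u,v)\bigl(1-V_{i-1}(u)V_{i-1}(v)\bigr),$$
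since both sides are multilinear in $x$ and agree on Boolean points.

The summand has degree at most two in each of its $2b$ variables. The public-coin sum-check protocol [13] therefore reduces a claimed value of $V_i(x)$ to a claimed value of the summand at one point $(u,v)$. It has perfect completeness and error at most $4b/|\mathbb F|$.

The prover next sends a polynomial of degree at most $b$, claimed to be $t\mapsto V_{i-1}((1-t)u+tv)$. The verifier uses its values at 0 and 1 to check the summand, and keeps its value at a random $t$ as the next claim. This adds error at most $b/|\mathbb F|$.

Starting with the designated gate, the verifier descends to layer 0, where it checks the claim directly. It evaluates $W_i$ and $V_0$ by summing over Boolean points. It uses polynomial space and at most $R_0=2^{\mathrm{poly}}$ steps. Its total error is at most $5bd/|\mathbb F|\le1/2$.

Let $\mathsf C$ perform one step of this verifier. It reads the coin when the verifier needs a random bit, and the move when the verifier needs a bit from the prover. The state includes a counter modulo $R_0$, and the verifier restarts whenever this counter is zero. Set $\mathit{ok}=0$ when the verifier rejects. From any state, a complete fresh run takes place within $R=2R_0$ rounds. ∎

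### 5.2 The Token Clients

A *block* consists of the following Boolean variables: a mask $z$, the inputs of $\mathsf C$, and an output variable and a slack variable for each gate. Write $\mathit{in}_1,\dots,\mathit{in}_k$ for the old state and $\mathit{out}_1,\dots,\mathit{out}_k$ for the new state. Put $\mathit{in}_0=\mathit{out}_0=z$. The *logical value* of a variable $v$ is $v\oplus z$. The mask will let us predict throughputs without knowing the winning strategy.

A *bank* is a block together with a *register* of variables $o_0,\dots,o_k$. We use two banks, indexed by $\beta\in\{0,1\}$.

Each variable $v$ of bank $\beta$ has two *token clients*, $(v,0)$ and $(v,1)$. They generate a packet in every interval of parity $\beta$, and none in the other intervals. The one exception in each bank is the *coin client* $(\mathit{coin},1)$, which generates its packet with probability $1/2$. Let $r_s\in\{0,1\}$ indicate whether a coin client generates a packet in interval $s$. Let $\mathcal J$ be the set of token clients, and let $J=|\mathcal J|\geq 8$.

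For $H\subseteq\mathcal J$, let $[v=b]$ indicate that $(v,b)\in H$. Consider the following linear forms, where superscripts name the bank:

- **(F1)** $[v=0]+[v=1]$, for each variable $v$.
- **(F2)** $[a=1]+[b=1]+2[c=1]+[e=1]+[z=1]$, for each gate $c=\mathrm{NAND}(a,b)$ with slack $e$, in each block.
- **(F3)** $[\mathit{ok}=1]+[z=1]$, in each block.
- **(F4)** $[o_i^\beta=0]+[\mathit{out}_i^\beta=1]+[\mathit{in}_i^{1-\beta}=1]$, for each $\beta$ and $0\le i\le k$.

Let $U_\beta$ consist of the clients of block $\beta$ and of both registers, and let $m=|U_\beta|/2$.

**Definition 3.** A set $H\subseteq\mathcal J$ is *$\beta$-valid* if every form takes on $H$ half the value that it takes on $U_\beta$.

By (F1), a $\beta$-valid set lies in $U_\beta$ and assigns one value to each variable there. In particular, it has $m$ elements.

In block $\beta$, the forms (F2) must equal 3 and the form (F3) must equal 1. When $z=0$, the equation $a+b+2c+e=3$ has a solution $e\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$. These equations are preserved when all variables are complemented. They therefore say that the logical values form an evaluation of $\mathsf C$ with $\mathit{ok}=1$.

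Finally, the forms (F4) must equal 1, which means that
$$\mathit{out}^\beta=o^\beta,\qquad \mathit{in}^\beta=o^{1-\beta}.\tag{1}$$

Number the forms $l=0,1,\dots$, and let $\psi_j=\sum_l7^l\cdot(\text{coefficient of client }j\text{ in form }l)$. Write
$$\psi(H)=\sum_{j\in H}\psi_j,\qquad \psi_2(H)=\sum_{j\in H}\psi_j^2,\qquad B_\beta=\tfrac12\psi(U_\beta),\qquad \Psi=\psi(\mathcal J)\ge J.$$
Every form takes values in $\{0,\dots,6\}$, so there are no carries in base 7. Hence
$$H\text{ is }\beta\text{-valid}\iff\psi(H)=B_\beta.\tag{2}$$

The *carry-over* $H_s$ is the set of token packets that pass from interval $s$ to interval $s+1$. These packets arrived in interval $s-1$ or $s$. There is thus at most one per client, and we regard $H_s$ as a subset of $\mathcal J$. We call $H_s$ *faithful* if it is $(s\bmod2)$-valid and assigns the value $r_s$ to the coin variable.

**Lemma 3.** *In the no case, for every policy and every $s$, the sets $H_s,\dots,H_{s+R}$ are all faithful with probability at most $1/2$.*

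*Proof.* Suppose that $H_{t-1}$ and $H_t$ are faithful, and let $\beta=t\bmod2$. Bank $1-\beta$ generates nothing in interval $t$, so its packets in $H_t$ also belong to $H_{t-1}$. Both sets therefore give the same value to $o^{1-\beta}$. By (1), the input state and mask in $H_t$ equal the output state and mask in $H_{t-1}$.

Now condition on the history through interval $s$, assuming that $H_s$ is faithful. This fixes a mask $z$ and a state. Condition also on all later randomness except $r_{s+1},r_{s+2},\dots$. Each $H_t$ is then a function of $r_{s+1},\dots,r_t$, and the bits $r_t\oplus z$ are independent and fair. While the sets remain faithful, their logical values describe a play against these coins with $\mathit{ok}=1$. Lemma 2 gives the bound. ∎

### 5.3 The Cost of Holding Packets

Let $C$ be a sufficiently large absolute constant, and set
$$\varepsilon=\frac1{C\Psi^4R},\qquad \rho=\varepsilon^3,\qquad T=10J,\qquad p_j=\frac1{1+\varepsilon\psi_j}\quad(j\in\mathcal J).$$
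The constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute and do not depend on $C$.

We add two clients with reliability $\rho$, so that $N=J+2$:

- The *filler* $f$ generates a packet in every interval. It almost always has something to send, so idle slots are rare.
- The *blocker* $g$ generates a packet with a small probability $\eta_\beta$ in each interval that follows one of parity $\beta$. Its requirement will make the AP give such a packet nearly all of its $3T$ slots.

We now choose $\eta_\beta$. Let $\Gamma$ be the total work of three filler packets. Let $A_\beta$ be the total work of the token packets that arrive in an interval of parity $1-\beta$. Let $A$ be the number of these packets; its distribution does not depend on $\beta$. For integers $y\ge0$, define
$$\varphi_\beta(y)=\mathbb E(T-y-A_\beta-\Gamma)^+,\qquad \varphi(y)=\mathbb E(T-y-A-\Gamma)^+.$$
The first function is the idle-time expression of [2], with $y$ units of work carried over. Its forward differences are
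$$\Delta\varphi_\beta(y)=-\Pr(A_\beta+\Gamma\le T-y-1),\qquad \Delta^2\varphi_\beta(y)=\Pr(A_\beta+\Gamma=T-y-1),$$
and similarly for $\varphi$. Put
$$\mu_\beta=-\Delta\varphi_\beta(m),\qquad \mu=-\Delta\varphi(m),\qquad \kappa=\Delta^2\varphi(m),\qquad \eta_\beta=\mu_\beta-\varepsilon\kappa B_\beta.$$

We need a few estimates. The probability $\Pr(\Gamma=i)=\binom{i-1}2\rho^3(1-\rho)^{i-3}$ is nondecreasing for $1\le i\le T$, and is $\Theta(T^2\rho^3)$ for $T/2\le i\le T$. Since $m,A\le J/2$, we have
$$\kappa=\Theta(T^2\rho^3),\qquad \kappa\le\mu=O(T\kappa).$$
All second and third differences of $\varphi$ and $\varphi_\beta$ are $O(\kappa)$, and all first differences are $O(T\kappa)$. Moreover, $A_\beta\ge A$ and $\mathbb E(A_\beta-A)\le\varepsilon\Psi$. Therefore
$$\mu_\beta,\ \eta_\beta=\mu+O(\kappa\varepsilon\Psi),\qquad \Delta^2\varphi_\beta(m)=\kappa+O(\kappa\varepsilon\Psi).\tag{3}$$
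In particular, $0<\eta_\beta<1$. We abbreviate $\delta=T\rho$ and $\xi=\kappa(\varepsilon\Psi)^3$. Then
$$\eta_\beta=O(\delta^3),\qquad \varphi_\beta=O(T\delta^3),\qquad T\delta^4=O(\xi).\tag{4}$$

For the analysis, we assign a price to dropping a token packet. Let $\chi_j=1$ for the two coin clients and $\chi_j=0$ otherwise. Define
$$\sigma_j=1+\frac\kappa{2\mu}+\varepsilon\psi_j-\frac{\kappa\varepsilon^2}{2\mu}\Bigl(\psi_j^2+\frac{\chi_j}2\Bigr)\in[1,2].$$
Write $\sigma(H)$ and $\chi(H)$ for the corresponding sums over $H$. Let $Y(H)$ be the total work of one fresh packet for each client in $H$. The cost of holding $H$ is
$$L_\beta(H)=\mathbb E\,\varphi_\beta(Y(H))+\eta_\beta\,\sigma(H).$$
We compare it with the reference value $c_\beta=I_\beta+\frac12\eta_\beta\sigma(U_\beta)$, where
$$I_\beta=\varphi_\beta(m)-\varepsilon\mu_\beta B_\beta+\frac{\kappa\varepsilon^2}2\Bigl(B_\beta^2+\tfrac12\psi_2(U_\beta)\Bigr).$$

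**Lemma 4.** *If $|H|=m$, then*
$$\mathbb E\,\varphi_\beta(Y(H))=\varphi_\beta(m)-\varepsilon\mu_\beta\psi(H)+\frac{\kappa\varepsilon^2}2\bigl(\psi(H)^2+\psi_2(H)\bigr)+O(\xi).\tag{5}$$
*Under any policy, for every interval $s$ of parity $\beta$,*
$$L_\beta(H_s)\ge c_\beta+\frac{\kappa\varepsilon^2}4\Bigl(\frac12-r_s+\mathbf 1(H_s\text{ is not faithful})\Bigr)-O(\xi).\tag{6}$$

*Proof.* Let $X=Y(H)-|H|$ be the number of failed transmissions. Its generating function satisfies $\mathbb E(1+t)^X=\prod_{j\in H}(1-\varepsilon\psi_jt)^{-1}$. Comparing coefficients gives
$$\mathbb EX=\varepsilon\psi(H),\qquad \mathbb E\binom X2=\frac{\varepsilon^2}2\bigl(\psi(H)^2+\psi_2(H)\bigr),\qquad \mathbb E\binom Xi\le(\varepsilon\psi(H))^i.\tag{7}$$
Newton's formula gives
$$\varphi_\beta(m+X)=\varphi_\beta(m)+X\Delta\varphi_\beta(m)+\binom X2\Delta^2\varphi_\beta(m)+O\Bigl(\kappa\binom X3\Bigr).$$
Taking expectations and using (3) proves (5).

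To prove (6), first suppose that $H=H_s$ has $m$ elements. We subtract $c_\beta$ from $L_\beta(H)$ and collect terms:

- The constant parts of the prices cancel, because $|U_\beta|=2m$.
- The terms in $\psi_2$ cancel up to $O(\xi)$, because $\eta_\beta/\mu=1+O(\varepsilon\Psi)$.
- The terms in $\psi$ sum to
$$\varepsilon(\eta_\beta-\mu_\beta)(\psi(H)-B_\beta)+\frac{\kappa\varepsilon^2}2\bigl(\psi(H)^2-B_\beta^2\bigr)=\frac{\kappa\varepsilon^2}2(\psi(H)-B_\beta)^2.$$

Since $\chi(U_\beta)=1$, we obtain
$$L_\beta(H)-c_\beta=\frac{\kappa\varepsilon^2}4\Bigl(2(\psi(H)-B_\beta)^2+\frac12-\chi(H)\Bigr)+O(\xi).$$
If $H$ is $\beta$-valid, then $\chi(H)$ is the value of its coin variable. This is at most $r_s$, with equality exactly when $H$ is faithful. If $H$ is not $\beta$-valid, then the square is at least 1 by (2), and $\chi(H)\le r_s+1$. In both cases (6) follows.

Now suppose that $|H|\ne m$. The function $G(y)=\varphi(y)+(\mu+\kappa/2)y$ is convex, and
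$$G(m+1)-G(m)=\frac\kappa2,\qquad G(m-1)-G(m)=\Pr(A+\Gamma=T-m)-\frac\kappa2\ge\frac\kappa2.$$
By (3) and the bound on first differences, $L_\beta(H)=G(|H|)+O(T\kappa\varepsilon\Psi)$ and $c_\beta=G(m)+O(T\kappa\varepsilon\Psi)$. As $T\varepsilon\Psi\le10/C$, we get $L_\beta(H)\ge c_\beta+\kappa/4$. This implies (6). ∎

## 6. The Lower Bound: Admission Control Needs Exponential Time

It remains to choose the requirements. Let $\bar\pi_j=(\pi_j^0+\pi_j^1)/2$. Define the nominal drop rate of token client $j$ by
$$d_j=\frac12\sum_{\beta}\eta_\beta\Bigl(\frac12\mathbf 1(j\in U_\beta)+\pi_j^{1-\beta}\Bigr).$$
The nominal workloads are
$$\hat w_j=\frac{\bar\pi_j-d_j}{p_j},\qquad \hat w_g=\frac{3T(\eta_0+\eta_1)}2,\qquad \hat w_f=T-\frac{I_0+I_1}2-\hat w_g-\sum_{j\in\mathcal J}\hat w_j.$$
Finally, set
$$\theta=\frac{\kappa\varepsilon^2}{16R},\qquad \zeta=\frac\theta{20N},\qquad q_n=\frac{p_n(\hat w_n-2\zeta)}T,\qquad \alpha=\frac{\rho\zeta}T.$$

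We have $\hat w_j\ge1/5$, $\hat w_g\ge\kappa$, and $\hat w_f\ge T/2$, so $q$ is positive. Also $\xi/\zeta=320RN\varepsilon\Psi^3=O(1/C)$. We may therefore assume that each $O(\xi)$ error below is at most $\zeta$.

All these quantities are rational. They can be computed in polynomial time by convolving geometric distributions up to $T$.

**Theorem 1.** *Admission control for alternating systems is EXP-complete under polynomial-time many-one reductions. It remains hard with a margin $\alpha$ written in binary, with all but three streams deterministic, and with all but two reliabilities at least $0.99$.*

*Proof.* Membership in EXP is Lemma 1, and the system constructed above obeys the stated restrictions. The hardness proof has two parts. We first show that $q\notin\Lambda$ in the no case. We then show that $q+\alpha\mathbf 1\in\Lambda$ in the yes case.

*The no case.* Give a transmission to client $n$ the value $v_n$, where $v_f=1$, $v_g=3$, and $v_j=1+p_j\sigma_j\le3$. Charge a policy the following nonnegative costs:

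- 1 for each idle slot;
- $\sigma_j$ for each dropped packet of token client $j$;
- for each blocker packet, 2 for each slot of its $3T$-slot window in which it is not transmitted.

The expected value earned in $S$ intervals is then
$$S\Bigl(T+2\hat w_g+\sum_j\sigma_j\bar\pi_j\Bigr)-\mathbb E[\text{cost}]+o(S).\tag{8}$$
Let $\bar\sigma_\beta=\sum_j\pi_j^{1-\beta}\sigma_j$ and $\hat c=\frac12\sum_\beta(c_\beta+\eta_\beta\bar\sigma_\beta)$. The definitions give $\hat c=\frac12(I_0+I_1)+\sum_j\sigma_jd_j$, and hence
$$\sum_nv_n\hat w_n=T+2\hat w_g+\sum_j\sigma_j\bar\pi_j-\hat c.\tag{9}$$

Condition on the history through an interval $s$ of parity $\beta$. Suppose that no blocker packet arrived in interval $s-1$ or $s$. There are two possibilities for interval $s+1$.

If no blocker packet arrives, the available packets are $H_s$, the new token packets, and at most three filler packets. The expected idle time in this interval is therefore at least $\mathbb E\,\varphi_\beta(Y(H_s))$.

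If a blocker packet arrives, consider the packets of $H_s$ and the new token packets. Each is either dropped or transmitted within the blocker packet's window. Each therefore costs at least its price $\sigma_j$, since $\sigma_j\le2$. Their expected cost is at least $\sigma(H_s)+\bar\sigma_\beta$.

No cost is counted for two values of $s$, because the blocker packets considered are at least three intervals apart. The supposition fails with probability $O(\delta^3)$. Also, $\eta_\beta=O(\delta^3)$ and $L_\beta(H_s)+\eta_\beta\bar\sigma_\beta=O(T\delta^3)$. Thus the expected cost attributed to $s$ is at least
$$\mathbb EL_\beta(H_s)+\eta_\beta\bar\sigma_\beta-O(T\delta^6).$$

We now apply (6), noting that $\mathbb Er_s=1/2$. By Lemma 3, the expected long-run fraction of unfaithful sets is at least $1/(2R+2)\ge1/(4R)$. The long-run cost per interval is therefore at least $\hat c+\theta-\zeta$.

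By (8) and (9), no policy earns more than $\sum_nv_n\hat w_n-\theta+\zeta$ per interval. A policy supporting $q$ would earn at least $\sum_nv_n\hat w_n-6N\zeta$. Since $\theta=20N\zeta$, we conclude that $q\notin\Lambda$.

*The yes case.* The AP draws a fair mask $z$ once. It plays the winning strategy against the coins $r_s\oplus z$, one round per interval. For $s\ge2$, let $H_s^*$ be the faithful set that describes round $s$, using the newest packet of each of its clients. Define $H_1^*$ in the same way, omitting the register whose packets have not yet arrived.

These sets depend only on $z$ and the coins, and not on any transmission outcome. The packets of $H_s^*$ that arrived in interval $s-1$ also belong to $H_{s-1}^*$. The logical play is independent of $z$, so for $s\geq2$ of parity $\beta$,
$$\Pr(j\in H_s^*)=\tfrac12\qquad\text{for every }j\in U_\beta.\tag{10}$$

In interval $s$, the AP serves the oldest packet in the first nonempty class of the following list:

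1. blocker packets;
2. token packets outside $H_s^*$;
3. filler packets;
4. packets of $H_s^*$.

Call a filler or blocker packet *short* if its work is at most $3T$. This has probability at most $3\delta$. A packet that is not short stays pending until it expires. Call an interval $s\ge6$ *regular* if the packets arriving in intervals $s-4,\dots,s+4$ satisfy two conditions:

- The token packets have total work at most $T$.
- Either there is no blocker packet and at most three packets are short, or there is one blocker packet and no packet is short.

There are at most $5J$ token packets in these intervals, so violating the first condition requires at least 24 failures. The bound in (7), applied to these packets, shows that this has probability at most $(5\varepsilon\Psi)^{24}\le\rho^4$. By (4), the second condition fails with probability $O(\delta^4)$. Hence an interval is irregular with probability $O(\delta^4)$.

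Let $s$ be regular. Suppose that the filler packet of interval $s-3$ is not short, and that no blocker packet arrives in intervals $s-3,\dots,s-1$. That filler packet is pending throughout intervals $s-2$ and $s-1$. In these intervals the AP therefore never serves a newer filler packet or class 4. It also empties class 2 in interval $s-1$. Thus interval $s$ starts with exactly $H_{s-1}^*$, the filler packets of intervals $s-2$ and $s-1$, and the new arrivals. None of these has yet been transmitted.

This observation yields three facts about a regular interval $s$.

(a) *Its idle time is $(T-Z)^+$, where $Z$ is the total work of $H_{s-1}^*$, the new token packets, and the filler packets of intervals $s-2,\dots,s$.* If one of these three filler packets is not short, both quantities are zero. Otherwise, regularity ensures that there is no blocker packet and that the observation applies.

(b) *If a blocker packet arrives in interval $s$, it is transmitted $3T$ times.* The token packets pending at its arrival are exactly $H_{s-1}^*$ and the new ones, and all of them are dropped.

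(c) *If no blocker packet arrives in intervals $s-2,\dots,s$, no token packet expires at the end of interval $s$.* Such a packet would be in class 2, which is emptied.

We now count, allowing an error of $O(T)$ slots, and of $O(1)$ packets per token client, for each irregular interval. By (a), (2), (5), and (10), the expected idle time per interval is $\frac12(I_0+I_1)+O(\xi+T\delta^4)$. By (b), the blocker has workload $\hat w_g+O(T\delta^4)$. By (b), (c), and (10), token client $j$ has drop rate $d_j+O(\delta^4)$, and hence workload $\hat w_j+O(\delta^4)$.

All remaining slots go to the filler. By (4), every client has workload at least $\hat w_n-O(\xi)\ge\hat w_n-\zeta$. Its throughput is at least $q_n+p_n\zeta/T\ge q_n+\alpha$. ∎

**Corollary 1.** *There is a constant $c>0$ such that no deterministic algorithm solves admission control for alternating systems in time $O(2^{\ell^c})$ on inputs of length $\ell$. The same therefore holds for the general model of [1].*

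*Proof.* By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$. The reduction maps its long inputs of length $n$ to instances of length at most $n^a$, for some constant $a$. Take $c=1/(2a)$. ∎

## 7. The Size of Capacity-Achieving Policies

Theorem 1 does not by itself exclude a simple optimal policy, since a policy need not recognize whether its requirements are feasible. We now address this possibility.

**Definition 4.** A *controller* is a Boolean circuit with a memory that is initially zero. In each slot it reads its memory, the position within the current pair of intervals, the set of pending packets, the last transmission outcome, and fresh random bits. It outputs an action and its new memory. Its *size* is the total number of its gates, inputs, and outputs.

A controller may depend on the system and on $q$ in any way, and we place no limit on the time spent designing it. Debt-based rules such as EPDF are controllers of polynomial size when their counters and frame sizes have polynomially many bits and their ties are broken efficiently.

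**Theorem 2.** *Suppose that, for every alternating system and all rational $q\geq0$ and $\alpha>0$ with $q+\alpha\mathbf 1\in\Lambda$, some controller supports $q$ and has size bounded by a fixed polynomial in the length of the instance. Here $\alpha$ is written in binary. Then EXP = PSPACE.*

*Proof.* Given an input for a language in EXP, construct the instance of Theorem 1 and enumerate all controllers within the size bound. By assumption, one of them supports $q$ in the yes case. None does in the no case. It suffices to evaluate each controller in polynomial space.

The system and the controller form a Markov chain with exponentially many states. The entries of its transition matrix $Q$, of its initial distribution $\nu$, and of the vector $e_n$ of one-slot delivery probabilities for client $n$ are computable in polynomial space. The throughput of client $n$ is
$$\lim_{t\uparrow1}\,(1-t)\,\nu^{\mathsf T}(I-tQ)^{-1}e_n.$$
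After clearing denominators, Cramer's rule expresses this through determinants whose entries are integer polynomials of degree at most one. Such determinants can be computed in space polylogarithmic in the size of the matrix description [16], which is polynomial space here. The limit is read from the lowest-order coefficients in $1-t$, and is then compared with $q_n$. ∎

In particular, unless EXP = PSPACE, the optimality asserted for EPDF in [1] cannot hold for it, or for any modification of it, within these bounds on computation and memory.

## 8. Conclusions

We have determined the complexity of exact admission control for a single AP with buffered live video streams. With synchronized, alternating arrivals and a common delay bound of three intervals, the problem is EXP-complete. The exponential running time of the known characterizations is thus necessary, up to a polynomial change in the exponent. Unless EXP = PSPACE, capacity-achieving controllers must also have superpolynomial size.

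With a delay bound of one interval, the same traffic is covered by the idle-time theory of [2, 3]. Our construction does not settle a delay bound of two intervals, or arrival probabilities that are the same in every interval.
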